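\documentclass[11pt]{article}

\usepackage[UKenglish]{babel}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb, booktabs, hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\rank}{rank}

\title{Why is the canonical solution map of a\\ feasible constant-rank equation smooth?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a smooth equation $F(x,y)=c$ whose input $x$ and output $y$ range over Riemannian manifolds, and suppose that $DF$ and $\partial_y F$ have the same constant rank. Dewaele and Vannieuwenhoven proved that, given a solution pair $(x_0,y_0)$, every input near $x_0$ has a unique solution nearest to $y_0$. They showed that this solution depends smoothly on the input, and expressed its derivative at $x_0$ through a Moore--Penrose inverse. We give a simpler proof of the full theorem. In normal coordinates, the nearest solution comes from one application of the implicit function theorem, in which the Jacobian matrix to be inverted is the identity. Its minimality follows from convexity. The proof needs neither the constant rank theorem nor moving frames nor covariant derivatives.
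\end{abstract}

\section{Introduction}
\label{sec: intro}

A numerical problem posed as an equation $F(x,y)=c$ need not determine its output $y\in\calY$ from its input $x\in\calX$. Low-rank matrix factorisations and Tucker decompositions, for instance, typically come in continuous families. To measure the sensitivity of such problems, Dewaele and Vannieuwenhoven \cite{DV} fix a solution pair $(x_0,y_0)$ and ask how far one must move from $y_0$ to solve the equation for a perturbed input. Their \emph{latent condition number} is the smallest $\kappa\ge0$ for which
\begin{equation}
\label{eq: error bound}
\min_{y\colon F(x,y)=c} d_{\calY}(y_0,y)\le \kappa\, d_{\calX}(x_0,x)+o(d_{\calX}(x_0,x))
\quad\text{as}\quad x\to x_0 .
\end{equation}
Their theory rests on one theorem, which describes the minimiser in \eqref{eq: error bound} under a rank hypothesis. The purpose of this paper is to prove that theorem with as little machinery as possible.

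Our model is the linear system $Ay=x$, where $A$ has full row rank and $(x_0,y_0)=(0,0)$. Put $\lambda:=(AA^T)^{-1}x$. The point $A^T\lambda=A^\dagger x$ solves the system, and it is the stationary point of the strictly convex function
\[
y\mapsto \tfrac12\norm{y}^2-\lambda^T(Ay-x).
\]
This function equals $\frac12\norm{y}^2$ at every solution, so $A^\dagger x$ is the unique solution of least norm. Three obstacles separate this argument from the general case.
\begin{enumerate}
\item \emph{The output space is curved.} Only distances from the single point $y_0$ matter, and in normal coordinates these are exactly Euclidean norms.
\item \emph{The equations are nonlinear.} We look for a point that is the least-norm solution of the equations linearised at that same point. For $x$ near $x_0$, the multiplier $\lambda$ is small, so the function above remains convex near $y_0$.
\item \emph{Some equations are redundant.} We drop them and check afterwards that the one point we have constructed satisfies them. There is no need to compare the solution sets of the two systems.
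\end{enumerate}
These observations yield the following result.

\begin{theorem}[short version of Theorem~\ref{thm: main} and Corollary~\ref{cor: condition}]
Let $F\colon\calX\times\calY\to\calZ$ be smooth, with $\calX$ and $\calY$ Riemannian, and let $F(x,y)=c$ be a feasible constant-rank equation: it is solvable for each $x$, and $DF$ and $\partial_yF$ have the same constant rank. Fix a solution pair $(x_0,y_0)$. For $x$ near $x_0$, the minimum in \eqref{eq: error bound} is attained at a unique point, which is a smooth function of $x$. The latent condition number equals
\[
\bigl\lVert\bigl(\partial_yF(x_0,y_0)\bigr)^\dagger\,\partial_xF(x_0,y_0)\bigr\rVert .
\]
\end{theorem}

\subsection{Notation}

Manifolds are finite-dimensional and have no boundary, and smooth means $C^\infty$. We write $d_{\calX}$ and $d_{\calY}$ for geodesic distances, which are infinite between different components. The total differential of $F$ is $DF$ and its partial differentials are $\partial_xF$ and $\partial_yF$. The symbol $\norm{\cdot}$ denotes the Euclidean or the operator norm, and $M^\dagger$ is the Moore--Penrose inverse of $M$. If $M$ has full row rank, then $M^\dagger=M^T(MM^T)^{-1}$. Empty matrices are allowed, so rank zero needs no separate treatment.

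\subsection{Summary of contributions and outline}

Our contribution is the proof in section~\ref{sec: proof}, which establishes \cite[Theorem 3.2]{DV} in full. Besides elementary calculus and linear algebra, it uses two textbook facts. These are stated in section~\ref{sec: classic}, where we also compare the proof with earlier arguments. Section~\ref{sec: main} contains the precise theorem. In section~\ref{sec: finite}, we observe that the same proof covers equations of class $C^p$ with $p\ge2$, with a solution map of class $C^{p-1}$, and that uniqueness can fail for $p=1$.

\section{Classic tools for condition numbers}
\label{sec: classic}

In the theory of Rice \cite{Rice}, the condition number of a smooth map $H$ between Riemannian manifolds at $x_0$ is $\norm{DH(x_0)}$. When $\partial_yF(x_0,y_0)$ is invertible, the implicit function theorem turns the equation $F(x,y)=c$ into such a map, with differential $-(\partial_yF)^{-1}\partial_xF$; see \cite[Section 14.3]{BC}. For underdetermined equations, we need just one more tool.

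\paragraph{Normal coordinates.}
Every point $p$ of a Riemannian manifold has a smooth chart that maps $p$ to $0$ and has the following properties \cite[Proposition 5.24 and Corollaries 6.12--6.13]{LeeRM}. The coordinate vectors at $p$ are orthonormal. For all small $\rho>0$, the chart identifies the metric ball $\{q\mid d(p,q)<\rho\}$ with the open Euclidean ball of radius $\rho$ about $0$, and on this ball
\begin{equation}
\label{eq: normal}
d(p,q)=\norm{q}.
\end{equation}

\paragraph{The implicit function theorem.}
Let $T$ be an $\R^n$-valued map of class $C^s$, $1\le s\le\infty$, defined near the origin of $\R^m\times\R^n$. Suppose that $T(0,0)=0$ and $\partial_yT(0,0)=0$. Then there is a $C^s$ map $H$, defined near $0\in\R^m$, such that
\begin{equation}
\label{eq: IFT}
H(0)=0,\qquad H(x)=T(x,H(x)),\qquad DH(0)=\partial_xT(0,0).
\end{equation}
This is the usual theorem \cite[Section 3.3]{KP} for the map $y-T(x,y)$, whose Jacobian matrix with respect to $y$ is the identity at the origin.

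\subsection{Related work}

The only proof of Theorem~\ref{thm: main} that we know in the literature is the original one \cite[Section 3.1]{DV}. Dewaele's extension to equations with latent variables \cite{Dewaele} uses the theorem as an ingredient. Like the original proof, ours applies the implicit function theorem to a first-order optimality condition. Normal coordinates also appear in \cite{DV}, where they serve to evaluate a covariant derivative. Table~\ref{tab: comparison} shows which work is removed.

\begin{table}[ht]
\centering
\small
\begin{tabular}{@{}p{0.21\textwidth}p{0.44\textwidth}p{0.27\textwidth}@{}}
\toprule
Task & Proof in \cite{DV} & Proof below\\
\midrule
Redundant equations & constant rank theorem & chain rule\\[3pt]
Optimality condition & smooth frame of $\ker\partial_yF$, built in a separate lemma and paired with $\log_y y_0$ & one explicit formula\\[3pt]
Invertible Jacobian & covariant differentiation, followed by a kernel argument & it is the identity\\[3pt]
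Minimality & compactness, tangent spaces of the solution sets, gradient of the squared distance, local uniqueness of the critical point & convexity\\[3pt]
Differential & solution of a further linear system & read off from \eqref{eq: IFT}\\
\bottomrule
\end{tabular}
\caption{The parts of the two proofs.}
\label{tab: comparison}
\end{table}

Another possible route goes through parametric optimisation. Fiacco \cite{Fiacco} differentiates local minimisers by applying the implicit function theorem to the Lagrange system, assuming independent constraint gradients and a second-order sufficient condition. To prove Theorem~\ref{thm: main} in this way, one has to remove the redundant equations, show that the saddle-point matrix of the Lagrange system is invertible, pass from local to global minimality, and solve a block system for the differential. Our fixed-point equation is the Lagrange system with the multiplier eliminated, in a form that leaves no saddle-point matrix to analyse.

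The individual ideas that we use are not new. The map $T$ in \eqref{eq: T} is an undamped step of the minimal-norm Gauss--Newton method; see Pes and Rodriguez \cite[Theorem 2.1]{PR} and their references. Certifying a constrained minimum with a convex Lagrangian is a classical device, and Polyak \cite{Polyak} exploited the convex behaviour of smooth problems on small balls. Our treatment of the dropped equations is the functional dependence argument from the usual proof of the constant rank theorem \cite[Theorem 4.12]{LeeSM}, carried out along a single graph. What we add is the observation that these pieces, put together in normal coordinates, prove the whole theorem.

\section{The canonical solution map}
\label{sec: main}

We work with the class of equations from \cite[Definition 3.1]{DV}.

\begin{definition}
Given a smooth map $F\colon\calX\times\calY\to\calZ$ between manifolds and a point $c\in\calZ$, the equation $F(x,y)=c$ is a \emph{feasible constant-rank equation (FCRE)} of rank $r$ if
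\begin{enumerate}
\item each input $x\in\calX$ has at least one solution $y\in\calY$, and
\item $\rank\partial_yF=\rank DF=r$ throughout $\calX\times\calY$.
\end{enumerate}
\end{definition}

\begin{theorem}[Dewaele and Vannieuwenhoven {\cite[Theorem 3.2]{DV}}]
\label{thm: main}
Let $F(x,y)=c$ be an FCRE with $\calX$ and $\calY$ Riemannian, and suppose that $F(x_0,y_0)=c$. Write $A:=\partial_yF(x_0,y_0)$ and $B:=\partial_xF(x_0,y_0)$. There are a neighbourhood $\widehat{\calX}$ of $x_0$ and a smooth map $H\colon\widehat{\calX}\to\calY$ such that, for each $x\in\widehat{\calX}$, the point $H(x)$ is the unique minimiser of $d_{\calY}(y_0,y)$ among all $y\in\calY$ with $F(x,y)=c$. Moreover,
\begin{equation}
\label{eq: DH}
DH(x_0)=-A^\dagger B,
\end{equation}
where $A^\dagger$ is formed using the metric of $\calY$ and any inner product on the tangent space of $\calZ$ at $c$.
\end{theorem}

The map $H$ is called the \emph{canonical solution map}.

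\begin{remark}
The minus sign in \eqref{eq: DH} is missing from the statement of \cite[Theorem 3.2]{DV}, but it is present at the end of the proof there and in \cite[eq.~(5)]{Dewaele}. The equation $y-x=0$ shows that it is needed. It has no effect on the condition number.
\end{remark}

The formula for the latent condition number, which is \cite[Theorem 1.1]{DV}, follows at once.

\begin{corollary}
\label{cor: condition}
Under the assumptions of Theorem~\ref{thm: main}, the smallest $\kappa\ge0$ that satisfies \eqref{eq: error bound} is $\norm{A^\dagger B}$.
\end{corollary}
\begin{proof}
In normal coordinates at $x_0$ and $y_0$, we have $d_{\calX}(x_0,x)=\norm{x}$, and the left-hand side of \eqref{eq: error bound} is $\norm{H(x)}=\norm{A^\dagger Bx}+o(\norm{x})$. Hence $\kappa=\norm{A^\dagger B}$ is admissible. Letting $x\to0$ along a dominant right singular vector of $A^\dagger B$ rules out any smaller value.
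\end{proof}

\subsection{Proof of Theorem~\ref{thm: main}}
\label{sec: proof}

After fixing coordinates, we construct $H$, show that it solves the equation, and show that every other solution is farther from $y_0$.

\begin{proof}
Use normal coordinates at $x_0$ and $y_0$. On $\calZ$, take a chart that maps $c$ to $0$. After a linear change of this chart, its coordinate vectors at $c$ are orthonormal and the first $r$ of them span the image of $A$. Let $f$ consist of the first $r$ components of $F$ and put $J:=\partial_yf$. Then $A$ is the matrix $J(0,0)$ padded with zero rows, so $J(0,0)$ has full row rank $r$ and
\[
A^\dagger B=J(0,0)^\dagger\,\partial_xf(0,0).
\]
We work on a product $U\times V$ of open balls about the origin, chosen so small that the coordinates and \eqref{eq: normal} are valid, $J$ has rank $r$, and the second derivatives of $f$ are bounded.

\medskip\noindent
\emph{Step 1: construction.}
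With $J$ and $f$ evaluated at $(x,y)$, define the smooth maps
\begin{equation}
\label{eq: T}
\lambda(x,y):=(JJ^T)^{-1}(Jy-f),
\qquad
T(x,y):=J^T\lambda=J^\dagger(Jy-f).
\end{equation}
At the origin, the factor $Jy-f$ vanishes and has differential
\[
(\dot x,\dot y)\mapsto J\dot y-(\partial_xf\,\dot x+J\dot y)=-\partial_xf\,\dot x .
\]
By the product rule, $T(0,0)=0$, $\partial_yT(0,0)=0$ and $\partial_xT(0,0)=-A^\dagger B$. Thus \eqref{eq: IFT} gives an open ball $\widehat{\calX}\subseteq U$ about $0$ and a smooth map $H\colon\widehat{\calX}\to V$ with
\[
H(0)=0,\qquad H(x)=T(x,H(x)),\qquad DH(0)=-A^\dagger B .
\]

\medskip\noindent
\emph{Step 2: $H(x)$ is a solution.}
Multiplying the equation $y=T(x,y)$ by $J$ gives $Jy=Jy-f$. Hence $f(x,H(x))=0$ on $\widehat{\calX}$. The $r$ rows of $Df$ are independent and $\rank DF\le r$, so at each point every row of $DF$ is a linear combination of them. By the chain rule, $x\mapsto F(x,H(x))$ therefore has zero differential, because $x\mapsto f(x,H(x))$ does. It is thus constant on the ball $\widehat{\calX}$, with value $F(0,0)=0$.

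\medskip\noindent
\emph{Step 3: $H(x)$ is the unique nearest solution.}
Put $\mu(x):=\lambda(x,H(x))$ and consider
\[
L_x(y):=\tfrac12\norm{y}^2-\mu(x)^Tf(x,y),\qquad y\in V .
\]
The gradient $y-J^T\mu(x)$ of $L_x$ vanishes at $y=H(x)$, by the fixed-point equation. Its Hessian is $I-\sum_i\mu_i(x)\,\partial_y^2f_i(x,y)$. As $x\to0$, we have $\mu(x)\to\lambda(0,0)=0$, while the $\partial_y^2f_i$ are bounded on $U\times V$. After shrinking $\widehat{\calX}$, the Hessian is therefore positive definite for all $x\in\widehat{\calX}$ and $y\in V$. So $L_x$ is strictly convex on the ball $V$, and $H(x)$ is its only minimiser there.

At every solution $y\in V$ of $F(x,y)=c$, including $H(x)$, we have $L_x(y)=\frac12\norm{y}^2=\frac12d_{\calY}(y_0,y)^2$. Hence all other solutions in $V$ are strictly farther from $y_0$ than $H(x)$ is. So are all points of $\calY\setminus V$, since $V$ is a metric ball about $y_0$ that contains $H(x)$.
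\end{proof}

\section{Equations with finitely many derivatives}
\label{sec: finite}

The proof did not use feasibility, and it used the rank of $DF$ only in Step~2. Counting derivatives gives the following statement, in which the manifolds and their metrics are still smooth.

\begin{proposition}
Let $F\colon\calX\times\calY\to\calZ$ be of class $C^p$ with $p\ge2$, where $\calX$ and $\calY$ are Riemannian, and let $F(x_0,y_0)=c$. Suppose that $\rank DF\le\rank\partial_yF(x_0,y_0)$ in a neighbourhood of $(x_0,y_0)$. Then the conclusions of Theorem~\ref{thm: main} hold, with $H$ of class $C^{p-1}$ instead of smooth.
\end{proposition}
\begin{proof}
Repeat the proof with $r:=\rank A$ and with $U\times V$ inside the given neighbourhood. In Step~1, the maps $\lambda$ and $T$ are of class $C^{p-1}$, and hence so is $H$. Step~2 needs one derivative of $H$, and Step~3 needs two continuous derivatives of $f$.
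\end{proof}

Both the loss of one derivative and the failure in class $C^1$ are familiar from projections onto a fixed submanifold \cite{LS}. The next example shows that the assumption $p\ge2$ cannot be weakened to $p\ge1$.

\begin{example}
Let $\calX=\calZ=\R$ and $\calY=\R^2$, and consider the $C^1$ equation
\[
F(x,y):=y_2+|y_1|^{3/2}-x=0
\]
at $(x_0,y_0)=(0,0)$. Both $DF$ and $\partial_yF$ have rank one everywhere. The solutions for the input $x$ are the points $(t,\,x-|t|^{3/2})$ with $t\in\R$, and their squared norms are
\[
x^2-2x|t|^{3/2}+t^2+|t|^3 .
\]
This even function of $t$ attains its minimum. If $x>0$, it is smaller than $x^2$ for small $t\ne0$, so the minimum is not attained at $t=0$. Every positive input therefore has at least two nearest solutions.
\end{example}

\end{document}
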